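# Testing Quantile Forecast Optimality with Arbitrarily Many Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile forecasts are routinely issued for many variables, quantile levels and horizons at once. Fosten, Gutknecht and Pohle test them jointly with a sum of squares built from quantile Mincer-Zarnowitz regressions and a moving block bootstrap. They prove validity for a fixed number of regressions with a nonsingular covariance matrix. This paper removes both restrictions without changing the test. Consider $P$ evaluation periods, $N$ regressions, block length $l$ and no estimation error. The test keeps a level $\alpha\le 0.1$ throughout a class of mixing processes if and only if $\min\{N,P/l\}=o(\min\{\sqrt P,l^2\})$. Its asymptotic size is exact throughout the class if and only if $N=o(\min\{\sqrt P,l^2,P/l\})$. In particular, it is valid for every $N$ exactly when $l/\sqrt P\to\infty$. The sufficient conditions extend to estimated models and depend on $N$ only through an effective rank. Arbitrarily fine grids of quantile levels are covered under the original moment and mixing exponents.

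## 1 Introduction

Quantile forecasts now tend to be produced in bulk. A bank reports value-at-risk for each of its portfolios, and a growth-at-risk exercise covers several indicators, quantile levels and horizons. The probabilistic weather forecasts studied by Pohle, Zahn and Lerch (2026) span 35,200 locations. Evaluation samples, by contrast, are often only a few hundred periods long.

Fosten, Gutknecht and Pohle (2024), henceforth FGP, propose a joint test for such collections of forecasts. They run one quantile Mincer-Zarnowitz (MZ) regression per forecast, add up the squared deviations of the coefficients from their null values, and use the moving block bootstrap (MBB) for critical values. Their main theorem gives correct asymptotic size when the number of regressions is fixed and the joint covariance matrix is positive definite. However, their macroeconomic application already has 288 coefficients and 216 evaluation periods. Fixed-dimensional theory does not say how many regressions the test can bear, or how the block length should respond.

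The main results of this paper answer both questions. Let $r$ be the effective rank of the covariance matrix of the coefficients. After division by the number of regressions, the statistic fluctuates on the scale $r^{-1/2}$. Its bootstrap version contains additional Gaussian noise on the scale $(l/P)^{1/2}$. Against these stand three errors:

- the nonlinearity of quantile regression, of order $P^{-1/4}$;
- the dependence lost between blocks, of order $1/l$;
- the estimation of the forecasting models from $R$ observations, of order $(P/R)^{1/2}$.

Theorem 1 shows that the test is valid when these errors are small relative to the larger of the two scales, and it gives the rejection probability. It contains the theorem of FGP as a special case. Theorem 2 shows that the restrictions arising from the first two errors are necessary. When they fail, autocalibrated forecasts can be rejected with probability arbitrarily close to one.

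We also give three extensions. The first covers arbitrarily fine grids of quantile levels, a direction that FGP name for future work. The second rescales the bootstrap so that long blocks no longer make it conservative. The third shows that pooling regressions can detect miscalibration of smaller order than $P^{-1/2}$.

In the existing literature, quantile MZ regressions go back to Gaglianone et al. (2011). Block bootstrap theory for a single quantile regression is due to Fitzenberger (1997) and Gregory, Lahiri and Nordman (2018). Chen et al. (2026) obtain inference uniformly over the quantile levels of one regression model, and Pohle, Zahn and Lerch (2026) obtain simultaneous bands for a score vector of fixed length. For high-dimensional time series means, see Chernozhukov, Chetverikov and Kato (2019) and Chang, Chen and Wu (2024) on maxima, and Wang and Shao (2020) and Zhang (2025) on modified quadratic statistics.

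The closest work on sums of squares concerns means of independent vectors (Pouzo, 2015; Xu, Zhang and Wu, 2019; Fang and Koike, 2024). For isotropic sub-Gaussian data, Fang and Koike prove bootstrap consistency on centred balls when the dimension is of smaller order than the sample size. Their Proposition 3.1 shows that random multipliers spoil the approximation beyond that range, which is the counterpart of our additional noise term. El Karoui and Purdom (2018) find conservative behaviour of the pairs bootstrap in a different high-dimensional problem. These results do not cover the MBB for a growing system of quantile regressions, and they do not yield the thresholds $\sqrt P$ and $l^2$.

Section 2 recalls the notion of optimality. Section 3 describes the test and states the two theorems, Section 4 gives the extensions, and Section 5 concludes. All proofs are in the appendix.

## 2 Quantile Forecast Optimality

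Index the forecasts by $j=1,\dots,N$. Each index specifies a target $y_{j,t}$, a quantile level $\tau_j\in(0,1)$, a horizon $h_j$, and a forecast $\widehat y_{j,t}$ issued at time $t-h_j$. Different indices may share a target. A forecast is optimal relative to an information set that contains it if it equals the conditional $\tau_j$-quantile of the target given that set. The smallest such set leads to the following notion (Gneiting and Ranjan, 2013; FGP).

**Definition 1 (Autocalibration).** The forecast $\widehat y_{j,t}$ is autocalibrated if the conditional $\tau_j$-quantile of $y_{j,t}$ given $\widehat y_{j,t}$ equals $\widehat y_{j,t}$.

The evaluation periods are labelled $t=1,\dots,P$, and limits are taken as $P\to\infty$. Both $N$ and the data generating process (DGP) may depend on $P$.

## 3 Quantile Mincer-Zarnowitz Test with Many Regressions

### 3.1 Null Hypothesis and Regressions

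Let $\widehat X_{j,t}\in\mathbb R^d$ consist of a constant, the forecast $\widehat y_{j,t}$ and $d-2$ further predictors, with $d\ge2$ fixed. The basic test has $d=2$, and the augmented test of FGP has $d>2$.

If the forecast comes from a model estimated on at least $R$ earlier observations, let $X_{j,t}$ be the same vector evaluated at the population parameter. For *forecasting methods*, such as surveys or rolling windows of fixed length, set $X_{j,t}=\widehat X_{j,t}$ and $R=\infty$. With $\rho_\tau(u)=u(\tau-1\{u<0\})$, define
$$\beta_j^\dagger=\arg\min_{\beta\in\mathcal B}\mathrm E\big[\rho_{\tau_j}(y_{j,t}-X_{j,t}'\beta)-\rho_{\tau_j}(y_{j,t})\big],\qquad \varepsilon_{j,t}=y_{j,t}-X_{j,t}'\beta_j^\dagger .$$
Optimality of the population forecasts relative to their regressors implies
$$H_0:\quad \beta_j^\dagger=\beta_0:=(0,1,0,\dots,0)'\quad\text{for all } j\le N .$$

### 3.2 Test Statistic and Bootstrap

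For weights $n=(n_1,\dots,n_P)$, let $\widehat\beta_j(n)$ minimise $\sum_t n_t\rho_{\tau_j}(y_{j,t}-\widehat X_{j,t}'\beta)$ over $\mathcal B$. Ties are broken by a fixed measurable rule. Write $\widehat\beta_j$ when all weights equal one.

The MBB of Künsch (1989) uses $K$ blocks of length $l$, where $P=Kl$. Draw $I_1,\dots,I_K$ independently and uniformly from $\{1,\dots,P-l+1\}$. Period $t$ then appears $n_t=\sum_i1\{I_i\le t<I_i+l\}$ times in the bootstrap sample, for all regressions alike. With $B$ independent draws $n^1,\dots,n^B$, the statistics of FGP are
$$U=P\sum_{j=1}^N\|\widehat\beta_j-\beta_0\|^2,\qquad U^b=P\sum_{j=1}^N\|\widehat\beta_j(n^b)-\widehat\beta_j\|^2 .$$
The test rejects if $U>\widehat c_{1-\alpha}$, the empirical $(1-\alpha)$-quantile of $U^1,\dots,U^B$.

### 3.3 Assumptions and Asymptotic Validity

Constants $C$ do not depend on $P$, $N$ or $j$. Let $W_{j,t}=(X_{j,t}',A_{j,t})'$, where $A_{j,t}\ge1$ is the Lipschitz coefficient in A6. For forecasting methods, take $A_{j,t}=1$ and $D_j=0$.

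**A1:** The process $\{(y_{j,t},W_{j,t})_{j\le N}\}_{t\in\mathbb Z}$ is strictly stationary. For every $S\subset\{1,\dots,N\}$, the subprocess with $j\in S$ has $\beta$-mixing coefficient at most $C|S|k^{-a}$ at lag $k$.

**A2:** $\mathrm E\|X_{j,t}\|^q\le C$ for some $q>2$ with $a(1-2/q)>1$.

**A3:** $\mathcal B$ is a fixed compact convex set that contains the ball of radius $1/C$ around each $\beta_j^\dagger$.

**A4:** Given $W_{j,t}$, the error $\varepsilon_{j,t}$ has a density $f_j(\cdot|W_{j,t})\le C$. For a fixed nondecreasing function $\omega$ with $\omega(0+)=0$,
$$\mathrm E\Big[\|X_{j,t}\|^2\sup_{|e|\le u\|X_{j,t}\|}\big|f_j(e|W_{j,t})-f_j(0|W_{j,t})\big|\Big]\le\omega(u).$$

**A5:** The smallest eigenvalue of $J_j=\mathrm E[f_j(0|W_{j,t})X_{j,t}X_{j,t}']$ is at least $1/C$, and $\xi_{j,t}=J_j^{-1}X_{j,t}(\tau_j-1\{\varepsilon_{j,t}\le0\})$ has mean zero. Moreover $\mu\ge1/C$, where
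$$\xi_t=N^{-1/2}(\xi_{1,t}',\dots,\xi_{N,t}')',\qquad \Omega=\sum_{k\in\mathbb Z}\mathrm E[\xi_0\xi_k'],\qquad \mu=\operatorname{tr}\Omega .$$

**A6:** There are random variables $D_j\ge0$ with $\|\widehat X_{j,t}-X_{j,t}\|\le A_{j,t}D_j$ for $1\le t\le P$. They satisfy $\mathrm EA_{j,t}^2\le C$ and $(NP)^{-1}\sum_j\sum_tA_{j,t}^2D_j^2=O_{\Pr}(1/R)$.

**A7:** $l,K,B\to\infty$ and $P/R\to0$.

The last assumption is needed only when the effective rank is unbounded.

**A8:** With $p=2d+4$, A1 holds with $a=2p$, $\mathrm E\|W_{j,t}\|^{2p+1}\le C$, and $\omega(u)\le C\sqrt u$. For every $k\ge1$, the conditional density of $y_{j,t+k}$ given $(W_{j,t+k},W_{j,t},y_{j,t})$ is at most $C$.

Assumptions A1 to A7 are uniform versions of those in FGP. We read their mixing condition jointly across regressions, and their conditioning variables as including the Lipschitz coefficient. For fixed $N$ their assumptions then imply ours. Indeed, their exponents $a=\epsilon/(\epsilon-1)$ and $q=2\epsilon+2$ give $a(1-2/q)=\epsilon^2/(\epsilon^2-1)>1$. Bounded continuous densities give A4 by dominated convergence, and A6 holds with $D_j$ equal to the largest parameter estimation error over $t$.

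The factor $|S|$ in A1 accommodates any number of series driven by a common mixing factor and independent idiosyncratic components with a common mixing bound. Contemporaneous dependence is unrestricted, and $\Omega$ may be singular. Uniformity in A5 does exclude horizons so long that the forecasts become almost constant. In A8, the bound on $\omega$ holds for uniformly Hölder densities of order $1/2$. The last part of A8 holds if $W_{j,t}$ is known at $t-1$ and $y_{j,t}$ has a bounded density given the past. The exponents in A8 have not been optimised.

Define the effective rank
$$r=(\operatorname{tr}\Omega)^2/\operatorname{tr}(\Omega^2)\in[1,dN].$$
Let $Q=\|G\|^2-\mu$ with $G\sim N(0,\Omega)$, let $Z$ be an independent standard normal variable, and put $s^2=4\mu^2/(3K)$.

**Theorem 1.** *Assume A1 to A7 and one of the following:*

*(i) $r=O(1)$;*

*(ii) A8 holds and $\min\{r,P/l\}=o\big(\min\{\sqrt P,\ l^2,\ R/P\}\big)$.*

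*Then, under $H_0$:*

*(a) If $r=o(P/l)$, then $\Pr(U>\widehat c_{1-\alpha})\to\alpha$ for every $\alpha\in(0,1)$.*

*(b) If $0<\alpha\le0.1$ and $x_P$ is the $(1-\alpha)$-quantile of $Q+sZ$, then*
$$\Pr(U>\widehat c_{1-\alpha})=\Pr(Q>x_P)+o(1)\le\alpha+o(1).$$
*The rejection probability tends to $\alpha$ only if $r=o(P/l)$. It tends to zero if $rl/P\to\infty$.*

For fixed $N$, case (i) and part (a) give Theorem 1 of FGP and its augmented and multivariate versions, without positive definiteness. Case (ii) places no bound on $N$ or $r$ when $l/\sqrt P\to\infty$ and $P^2/(lR)\to0$. The next result shows that the terms $\sqrt P$ and $l^2$ cannot be improved.

**Theorem 2.** *Let $N$, $l$ and $B$ be sequences with $l,K,B\to\infty$ for which $\min\{N,P/l\}=o(\min\{\sqrt P,l^2\})$ fails. For all $\alpha,\eta\in(0,1)$, there is a process of outcomes and autocalibrated median forecasts, not depending on $P$, with the following property. Its $N$ independent copies satisfy A1 to A8 and $H_0$, with $d=2$, $\mathcal B=[-1,1]\times[0,2]$ and no estimation error, and*
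$$\limsup_{P\to\infty}\Pr(U>\widehat c_{1-\alpha})\ge1-\eta .$$

The two theorems together characterise the admissible pairs $(N,l)$.

**Corollary 1.** *Let $0<\alpha\le0.1$ and $l,K,B\to\infty$. Consider the class of all designs with forecasting methods that satisfy A1 to A8 and $H_0$.*

*(a) The test has asymptotic level $\alpha$ throughout the class if and only if $\min\{N,P/l\}=o(\min\{\sqrt P,l^2\})$.*

*(b) Its rejection probability tends to $\alpha$ throughout the class if and only if $N=o(\min\{\sqrt P,l^2,P/l\})$.*

*(c) It has asymptotic level $\alpha$ throughout the class for every sequence $N$ if and only if $l/\sqrt P\to\infty$.*

For example, the customary rate $l\asymp P^{1/3}$ gives exact size for $N=o(\sqrt P)$ and can fail as soon as $N\asymp\sqrt P$. The rate $l\asymp P^{2/3}$ is valid for every $N$.

## 4 Extensions

### 4.1 Many Quantile Levels

Regressions at neighbouring quantile levels are almost collinear, so refining the grid leaves the effective rank bounded. Assumption A8 is then unnecessary.

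**Corollary 2.** *Fix the DGP and finitely many series and horizons. Let the quantile levels be any finite subset, depending on $P$, of a compact interval $\mathcal T\subset(0,1)$. Suppose A1 to A7 hold with constants uniform over $\mathcal T$. Suppose also that, for each series and horizon, $\beta^\dagger$ and $J$ are continuous in $\tau$ and $X_t$ is continuous in probability in $\tau$. Then $r=O(1)$, and under $H_0$ the rejection probability tends to $\alpha$ for every $\alpha\in(0,1)$.*

### 4.2 Rescaled Bootstrap

The term $sZ$ comes from the random length of the centred weight vector, which is observable. Dividing by it is similar in spirit to the spherical bootstrap of Giessing and Fan (2023).

**Corollary 3.** *Replace $U^b$ by $U^b/\big(P^{-1}\sum_t(n_t^b-1)^2\big)$, with $0/0=0$. Under A1 to A8, $H_0$ and $r=o(\min\{\sqrt P,l^2,R/P\})$, the rejection probability tends to $\alpha$ for every $\alpha\in(0,1)$.*

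### 4.3 Power

**Corollary 4.** *Assume the conditions of Theorem 1 other than $H_0$. The original test rejects with probability tending to one if*
$$\sqrt{\min\{r,P/l\}}\ \frac PN\sum_{j=1}^N\|\beta_j^\dagger-\beta_0\|^2\to\infty .$$

Thus the test detects root mean square deviations of larger order than $P^{-1/2}\min\{r,P/l\}^{-1/4}$, even when it is conservative.

## 5 Conclusion

The test of FGP remains valid far beyond a fixed number of regressions. It has exact asymptotic size on arbitrarily fine quantile grids. With blocks of larger order than $\sqrt P$, it controls conventional levels for any number of series. For forecasting methods, our conditions on $N$ and $l$ are necessary as well as sufficient.

Two questions remain open. The necessity of the term $\sqrt P$ is proved with a density that is Hölder of order exactly $1/2$, and we do not determine the threshold for smoother classes. We also make no claim that the term $R/P$ is sharp.

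# Appendix

Section A collects the published results we use. Section B states four lemmas, derives the theorems and corollaries from them, and then proves the lemmas. We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|_F$ for the Frobenius norm and $c$ for small positive constants. Notation introduced inside a proof is local to it.

## A Auxiliary Results

Strong mixing coefficients are bounded by $\beta$-mixing coefficients. We use the following facts.

**T1** (Davydov, 1968). If the $\sigma$-fields of $V$ and $V'$ have strong mixing coefficient $\bar\alpha$, and $1/u+1/v<1$, then $|\mathrm{Cov}(V,V')|\le C\bar\alpha^{1-1/u-1/v}\|V\|_u\|V'\|_v$.

**T2** (Rio, 2017, Theorem 6.3). For centred $V_t$ with strong mixing coefficients $\alpha_k$, and $p>2$,
$$\mathrm E\Big|\sum_{t\le n}V_t\Big|^p\le C_p\Big(\sum_{t,t'\le n}|\mathrm{Cov}(V_t,V_{t'})|\Big)^{p/2}+C_p\,n\int_0^1\alpha^{-1}(u)^{p-1}\mathcal Q(u)^p\,du .$$
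Here $\alpha^{-1}(u)=\#\{k\ge0:\alpha_k>u\}$, and $\mathcal Q$ is the supremum of the upper tail quantile functions of the $|V_t|$.

**T3** (Yu, 1994). The joint law of $n$ blocks separated by gaps of length $m$ is within $n\beta(m)$ of the product of their laws in total variation, where $\beta(m)$ is the mixing coefficient.

**T4** (de Jong, 1987). Let $H_{ii'}=H(I_i,I_{i'})$, where the $I_i$ are i.i.d. and $H$ is a symmetric degenerate kernel, both possibly depending on $K$. Let $\sigma^2=\binom K2\mathrm EH_{12}^2$. If
$$K^2\mathrm EH_{12}^4+K^3\mathrm E[H_{12}^2H_{13}^2]+K^4\mathrm E|H_{12}H_{23}H_{34}H_{41}|=o(\sigma^4),$$
then $\sigma^{-1}\sum_{i<i'\le K}H_{ii'}\Rightarrow N(0,1)$.

**T5** (von Bahr and Esseen, 1965). For independent centred $V_i$ and $1\le u\le2$, $\mathrm E|\sum V_i|^u\le2\sum\mathrm E|V_i|^u$.

**T6** (Yamazato, 1978). Self-decomposable laws on $\mathbb R$ are unimodal. This class contains the normal and gamma laws, and is closed under translation, convolution and weak limits.

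Fix $2<p<\bar p<q$ with $a(1-p/\bar p)>p-1$. Without A8, this is possible by A2 with $p\le3$. Under A8, take $p=2d+4\ge8$, $\bar p=2p$ and $q=2p+1$.

Let $\psi_t$ be a centred real function of $(y_{j,t},W_{j,t})$, and let $c_t$ be constants with $|c_t|\le C\log P$. Then T1, T2 and Hölder's inequality give
$$\Big\|\sum_{t\le n}c_t\psi_t\Big\|_p\le C\sigma(\psi)\Big(\sum_{t\le n} c_t^2\Big)^{1/2}+Cn^{1/p}\|\psi\|_{\bar p}\log P,\tag{1}$$
where $\sigma(\psi)^2=\sum_k|\mathrm{Cov}(\psi_0,\psi_k)|\le C\|\psi\|_{\bar p}^2$.

Put $\gamma_k=(1+|k|)^{-a(1-2/q)}$. By T1 applied to pairs of regressions, every entry of $\Gamma_k=\mathrm E[\xi_0\xi_k']$ is at most $C\gamma_k/N$ in absolute value. Hence $\|\Omega\|_F\le\mu\le C$. Under A8, $\sum_k|k|\gamma_k<\infty$.

Under A8, the cumulant of four coordinates of the $\xi_{j,t}$ is at most $C(1+k)^{-a(1-4/q)}$ in absolute value, where $k$ is the largest gap between the ordered dates. Indeed, the cumulant vanishes when the two sides of that gap are made independent, and T1 bounds the resulting change in each moment. Since $a(1-4/q)>3$, these cumulants are uniformly summable over three of the dates. Therefore any two sums $S_1,S_2$ of the form $P^{-1/2}\sum_{t\le P}c_t\xi_t$ satisfy
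$$\mathrm{Var}(S_1'S_2)\le\|\mathrm{Cov}\,S_1\|_F\|\mathrm{Cov}\,S_2\|_F+\|\mathrm{Cov}(S_1,S_2)\|_F^2+CP^{-1}\log^4P .\tag{2}$$

## B Proofs of Lemmas and Theorems

We condition on the bootstrap weights and study the statistic jointly with two bootstrap draws. The use of two draws goes back to Hoeffding (1952).

Let $w_t=(w_{t0},w_{t1},w_{t2})'=(1,n_t^1-1,n_t^2-1)'$ for $1\le t\le P$, and $w_t=0$ otherwise. Define
$$g=\frac1P\sum_tw_tw_t',\qquad \Lambda=\frac1P\sum_k\gamma_k\sum_t\|w_t\|\,\|w_{t+k}-w_t\|,\qquad L_b=\frac1{\sqrt P}\sum_tw_{tb}\,\xi_t,$$
and stack $L_0,L_1,L_2$ into $L$.

Call a sequence $\delta$ *admissible* if $\|\Omega\|_F\le\delta\le C$ and one of the following holds:

(i) $\delta\ge c$;

(ii) A8 holds and $P^{-1/4}+l^{-1}+(P/R)^{1/2}=o(\delta)$.

Call a deterministic sequence of weights *regular* if $\max_{t,b}n_t^b\le\log P$, $g\to I_3$ and $\Lambda=o(\delta)$.

**Lemma 1.** *Let $l,K\to\infty$. Then $\Pr(\max_tn_t^1>\log P)\to0$, $g\to I_3$ in probability, and $\sqrt K(g_{11}-1)\Rightarrow N(0,4/3)$. Moreover $\mathrm E\Lambda\le C\sum_k\gamma_k\min\{1,|k|/l\}$.*

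The last bound is $o(1)$, and it is $O(1/l)$ under A8. For admissible $\delta$, there are therefore sets of weights, with probability tending to one, from which every selection is regular. The weights are independent of the data. A limit statement proved for every regular sequence thus holds conditionally on the weights, uniformly over these sets.

**Lemma 2.** *Assume A1 to A6. Let $n_t\in[0,\log P]$ be deterministic with $\sum n_t=P$ and $\sum n_t^2\le3P$. Uniformly over the choice of minimisers,*
$$\frac1N\sum_j\Big\|\sqrt P\big(\widehat\beta_j(n)-\beta_j^\dagger\big)-\frac1{\sqrt P}\sum_tn_t\xi_{j,t}\Big\|^2=o_{\Pr}(1)+O_{\Pr}(P/R).$$
*Under A8, the right side is $O_{\Pr}(P^{-1/2}+P/R)$. If also $D_j=0$, then $\mathrm E\|\sqrt P(\widehat\beta_j(n)-\beta_j^\dagger)\|^4\le C$.*

The order $P^{-1/4}$ for a single remainder is classical (Kiefer, 1967). Here it is needed in mean square, with weights and without logarithmic factors.

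**Lemma 3.** *Assume A1 to A5, let $\delta$ be admissible and let the weights be regular. Then $\|\mathrm{Cov}\,L\|_F=O(\delta)$. For independent copies $Q_0,Q_1,Q_2$ of $Q$ and every smooth compactly supported $\phi:\mathbb R^3\to\mathbb R$,*
$$\mathrm E\,\phi\Big(\Big(\frac{\|L_b\|^2-g_{bb}\mu}{\delta}\Big)_{b=0,1,2}\Big)-\mathrm E\,\phi\Big(\Big(\frac{Q_b}\delta\Big)_{b=0,1,2}\Big)\to0 .$$

**Lemma 4.** *Let $Z,Z_0,Z_1,\dots$ be independent standard normal variables, and let*
$$Y=\sum_{i\ge1}\lambda_i(Z_i^2-1)+\sigma Z_0,\qquad\lambda_i\ge0,\quad\sum_i\lambda_i^2<\infty,\quad\sigma\ge0.\tag{3}$$
*If $s>0$, $0<\alpha\le0.1$ and $x$ is the $(1-\alpha)$-quantile of $Y+sZ$, then $x>0$ and $\Pr(Y>x)<\alpha$.*

### Proof of Theorem 1

Take $\delta=\|\Omega\|_F+K^{-1/2}\asymp\min\{r,K\}^{-1/2}$. This is admissible under either hypothesis.

Let $u$ stack the vectors $(P/N)^{1/2}(\widehat\beta_j-\beta_j^\dagger)$, and define $u^b$ likewise from $\widehat\beta_j(n^b)$. For regular weights, Lemma 2 gives $\|u-L_0\|=o_{\Pr}(\delta)$ and $\|u^b-u-L_b\|=o_{\Pr}(\delta)$ for $b=1,2$. By (1), $\|L\|=O_{\Pr}(1)$. Hence
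$$\|u\|^2=\|L_0\|^2+o_{\Pr}(\delta),\qquad U^b/N=\|L_b\|^2+o_{\Pr}(\delta).\tag{4}$$
Under $H_0$, $U/N=\|u\|^2$.

Let $\lambda_{P,1}\ge\lambda_{P,2}\ge\dots$ be the eigenvalues of $\Omega/\delta$, padded with zeros. Their squares sum to at most one. Every subsequence has a further subsequence along which each $\lambda_{P,i}$ converges, $\sum_i\lambda_{P,i}^2$ converges, and $s/\delta\to s_\infty$.

Since $\lambda_{P,i}\le i^{-1/2}$, Lyapunov's theorem applies to the terms of $\sum_i\lambda_{P,i}(Z_i^2-1)$ beyond a slowly growing index. Thus $Q/\delta\Rightarrow Y$ for some $Y$ of the form (3), with $\mathrm{Var}\,Y=\lim2\|\Omega\|_F^2/\delta^2$. The definitions of $\delta$ and $s$ give
$$\mathrm{Var}\,Y+s_\infty^2>0,\qquad \frac{s_\infty^2}{\mathrm{Var}\,Y}=\lim\frac{2r}{3K}\in[0,\infty].\tag{5}$$

Put $T_0=(\|u\|^2-\mu)/\delta$ and $T_b=(U^b/N-\mu)/\delta$ for $b\ge1$. The variables $g_{11}$ and $g_{22}$ are independent, and $g_{00}=1$. Lemma 3 applied conditionally on the weights, Lemma 1 and (4) therefore yield
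$$(T_0,T_1,T_2)\Rightarrow(Y,\ Y'+s_\infty Z',\ Y''+s_\infty Z''),$$
where primes denote independent copies.

Let $F$ be the distribution function of $Y+s_\infty Z$. This law has a nondegenerate normal or chi-square convolution factor. Hence $F$ is continuous, its support is an interval, and its $(1-\alpha)$-quantile $x$ is unique.

The empirical distribution function $\widehat F$ of $T_1,\dots,T_B$ satisfies $\mathrm E\widehat F(z)\to F(z)$ and $\mathrm E\widehat F(z)^2\to F(z)^2$ for every $z$. Consequently $(\widehat c_{1-\alpha}/N-\mu)/\delta\to x$ in probability. Also $x_P/\delta\to x$.

If $r=o(K)$, then $s_\infty=0$ and the rejection probability tends to $\Pr(Y>x)=\alpha$. This proves (a).

For (b), either $Y$ has a continuous law, or $Y=0$ and $x>0$. In both cases, $\Pr(U>\widehat c_{1-\alpha})$ and $\Pr(Q>x_P)$ tend to $\Pr(Y>x)$. This limit equals $\alpha$ if $s_\infty=0$. It is smaller than $\alpha$ if $s_\infty>0$, by Lemma 4, and it is zero if $Y=0$. Part (b) now follows from (5). ∎

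### Proof of Theorem 2

**The process.** Take three independent sequences:

- $x_t$, i.i.d. uniform on $\{-1,1\}$;
- $e_t$, i.i.d. uniform on $(0,1)$;
- $\zeta_t$, a symmetric stationary Markov chain on $\{-1,1\}$ with autocorrelations $\varphi^{|k|}$, where $0\le\varphi<1$.

For $\lambda\ge0$, set
$$\widehat y_t=x_t,\qquad y_t=x_t+G_\lambda(\zeta_te_t),\qquad G_\lambda(v)=\int_0^v\max\{1-\tfrac32\lambda|z|^{1/2},\tfrac12\}\,dz .$$
The error is symmetric and independent of $x_t$, so the median forecast is autocalibrated. Its density satisfies $f\le1$, $f(0)=1/2$ and $|f(e)-f(0)|\le C_\lambda|e|^{1/2}$. Its conditional density given the past is at most 2.

A set $S$ of independent copies has $\beta$-mixing coefficients at most $|S|\varphi^k$. Hence A1 to A8 hold, with $J_j=I_2/2$, $\xi_{j,t}=\zeta_{j,t}(1,x_{j,t})'$ and $\mu=2/(1-\varphi)$. The matrix $\Omega$ is block diagonal with identical blocks, so $r\ge N$.

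**Reduction.** If the test does not reject, at least a fraction $\alpha$ of the $U^b$ are at least $U$. By Markov's inequality, this has probability at most $\Pr(U^1\ge U)/\alpha$. It suffices to make $\Pr(U^1\ge U)$ arbitrarily small along a subsequence. By hypothesis, there are $c_1>0$ and a subsequence on which one of the two cases below holds.

Condition on weights with $\max_tn_t^1\le\log P$ and $g\to I_3$. Then $\|L_b\|^2$ is an average of $N$ i.i.d. terms. Since $\operatorname{tr}\Gamma_k=\varphi^{|k|}$ for $k\ne0$,
$$\mathrm E\|L_b\|^2=\mu g_{bb}-\sum_{k\ge1}\frac{\varphi^k}P\sum_t(w_{t+k,b}-w_{tb})^2,\qquad \mathrm{Var}\|L_b\|^2\le\frac{3\mu^2}N\tag{6}$$
for large $P$. The variance bound is (2) applied to one regression. For $b=0$, the sum over $k$ is $O(1/P)$. When $\lambda=0$, Lemma 2 gives
$$(U-U^1)/N=\|L_0\|^2-\|L_1\|^2+O_{\Pr}(P^{-1/4}).\tag{7}$$

**Case 1: $l^2=o(\sqrt P)$ and $N\ge c_1l^2$.** Take $\lambda=0$. Both $g_{11}-1$ and the remainder in (7) are $o_{\Pr}(1/l)$.

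Fix $k$. Each of the $2K$ block endpoints has probability $O(k/l)$ of lying within distance $k$ of another endpoint or of an end of the sample. Every other endpoint contributes $k$ to $\sum_t(w_{t+k,1}-w_{t1})^2$. This sum is therefore at least $2Kk(1-o_{\Pr}(1))$.

By (6), the conditional mean of $l(\|L_0\|^2-\|L_1\|^2)$ is at least
$$2\sum_{k\ge1}k\varphi^k-o_{\Pr}(1)=\varphi\mu^2/2-o_{\Pr}(1).$$
Its conditional variance is at most $12\mu^2/c_1$. Chebyshev's inequality gives $\limsup\Pr(U^1\ge U)\le48/(c_1\varphi^2\mu^2)$. This tends to zero as $\varphi\uparrow1$.

**Case 2: $\min\{N,K\}\ge c_1\sqrt P$.** Take $\varphi=0$. The regression is saturated, so it fits a weighted median of the errors in each group $x=\pm1$.

A group has zero weight with probability at most $2^{-P/\log P}$. As $\mathcal B$ is bounded, the regressions concerned contribute $O(P2^{-P/\log P})$ in expectation to $U/N$ and $U^1/N$, and we may ignore them.

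Medians commute with $G_\lambda$. The fitted median errors are therefore $G_\lambda(z/\sqrt P)$ in the sample and $G_\lambda(z^1/\sqrt P)$ in the bootstrap, where $z/\sqrt P$ and $z^1/\sqrt P$ are fitted medians for $\lambda=0$. Let $\operatorname{av}$ denote the average over the $2N$ pairs of regression and group, and put $\widetilde G(z)=\sqrt P\,G_\lambda(z/\sqrt P)$. Then
$$U/N=\operatorname{av}\widetilde G(z)^2,\qquad U^1/N=\operatorname{av}\big(\widetilde G(z^1)-\widetilde G(z)\big)^2 .$$

With $\kappa(z)=\operatorname{sign}(z)|z|^{3/2}$, we have $|\widetilde G(z)-z+\lambda P^{-1/4}\kappa(z)|\le C_\lambda z^2P^{-1/2}$. By Lemma 2, $z$ and $z^1$ have bounded fourth moments. Hence
$$\frac{U-U^1}N=\Delta+2\lambda P^{-1/4}\operatorname{av}\big[(z^1-z)(\kappa(z^1)-\kappa(z))-z\kappa(z)\big]+O_{\Pr}(P^{-1/2}),\tag{8}$$
where $\Delta=\operatorname{av}[z^2-(z^1-z)^2]$. By (6), (7) and Lemma 1,
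$$\Delta=O_{\Pr}(N^{-1/2}+K^{-1/2}+P^{-1/4})=O_{\Pr}(P^{-1/4}),$$
with a bound that does not depend on $\lambda$.

Lemma 2 for one regression and the Lindeberg central limit theorem show that $(z,z^1-z)\Rightarrow(V,V')$, where $V$ and $V'$ are independent $N(0,2)$. Given the weights, the bracket in (8) is bounded in $L^{8/5}$ and is i.i.d. across regressions. By T5, its average converges in probability to
$$\mathrm E[V'\kappa(V+V')]-\mathrm E|V|^{5/2}=\tfrac12\mathrm E|V+V'|^{5/2}-\mathrm E|V|^{5/2}=(2^{1/4}-1)\mathrm E|V|^{5/2}>0 .$$
Multiplying (8) by $P^{1/4}$ shows that $\limsup\Pr(U^1\ge U)$ tends to zero as $\lambda\to\infty$. ∎

### Proofs of the Corollaries

**Corollary 1.** Part (a) follows from Theorems 1 and 2, since $r\le dN$. Sufficiency in (b) is Theorem 1(a). For necessity, the condition in (a) must hold. Theorem 1(b), applied to the processes above, for which $r\ge N$, then forces $N=o(K)$. Part (c) holds because $K=o(\min\{\sqrt P,l^2\})$ is equivalent to $l/\sqrt P\to\infty$. ∎

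**Corollary 2.** The errors have no atom at zero, so the influence functions $\xi_{j,t}$ are continuous in probability in $\tau$. They are bounded in $L^q$, and hence uniformly continuous in $L^{\bar p}$. By T1, the long-run standard deviation of a difference of two coordinates is at most $C$ times its $L^{\bar p}$ norm.

For each $\eta>0$, we can therefore select at most $M_\eta$ coordinates such that every coordinate lies within long-run distance $\eta$ of one of them. Now $N\Omega$ is the Gram matrix of all coordinates for the long-run covariance. Projection on the span of the selected ones gives $\Omega=\Omega_1+\Omega_2$, with both terms positive semidefinite, $\operatorname{rank}\Omega_1\le M_\eta$ and $\operatorname{tr}\Omega_2\le d\eta^2$. Hence $\|\Omega\|_F\ge(\mu-d\eta^2)/\sqrt{M_\eta}$. A small fixed $\eta$ gives $r=O(1)$, and Theorem 1(a) applies. ∎

**Corollary 3.** Here $\delta=\|\Omega\|_F$ is admissible. By (4),
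$$\frac{U^b/(Ng_{bb})-\mu}{\delta}=\frac{\|L_b\|^2-g_{bb}\mu}{g_{bb}\,\delta}+o_{\Pr}(1).$$
By Lemma 3, the proof of Theorem 1(a) goes through with $\mathrm{Var}\,Y=2$ and without the terms in $s_\infty$. ∎

**Corollary 4.** Let $v$ stack the vectors $(P/N)^{1/2}(\beta_j^\dagger-\beta_0)$, and take $\delta$ as in Theorem 1. Then $\|v\|^2/\delta\to\infty$ and $U/N=\|u\|^2+2u'v+\|v\|^2$. The proof of Theorem 1 shows, without using $H_0$, that $\|u\|^2$ and $\widehat c_{1-\alpha}/N$ are both $\mu+O_{\Pr}(\delta)$. Lemmas 2 and 3 give $u'v=O_{\Pr}(\sqrt\delta\,\|v\|)$. The term $\|v\|^2$ therefore dominates. ∎

### Proof of Lemma 1

Each $n_t^1$ is binomial with mean at most 2, so $\Pr(n_t^1\ge k)\le2^k/k!$. A union bound gives the first claim.

Let $H(x,x')=(1-|x-x'|/l)_+$ be the relative overlap of two blocks. Since $\sum_tn_t^b=P$, we have $g_{01}=g_{02}=0$ and
$$g_{11}=\frac2K\sum_{i<i'}H(I_i^1,I_{i'}^1),\qquad g_{12}=\frac1K\sum_{i,i'}H(I_i^1,I_{i'}^2)-1 .$$
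The function $H_1(x)=\mathrm EH(x,I)$ is at most $l/(P-l+1)$, with equality outside a set of probability $O(1/K)$. Consequently
$$\mathrm EH=K^{-1}+O(K^{-2}),\qquad\mathrm{Var}\,H_1=O(K^{-3}),\qquad\mathrm EH^2\sim2/(3K).$$
The Hoeffding decomposition gives $g_{12}=O_{\Pr}(K^{-1/2})$ and
$$g_{11}-1=\frac2K\sum_{i<i'}\bar H(I_i^1,I_{i'}^1)+O_{\Pr}(K^{-1}),$$
where $\bar H$ is the degenerate part of $H$.

The kernel $\bar H$ is bounded, and $\sup_x\mathrm E|\bar H(x,I)|=O(1/K)$. Each of the three terms in T4 is therefore $O(K)$, while $\sigma^2\sim K/3$. This gives the normal limit with variance $4/3$.

Finally, suppose $t$ and $t+k$ both lie in $\{1,\dots,P\}$. Then $\|w_{t+k}-w_t\|$ is at most the number of blocks that contain exactly one of the two dates. Each of the $2K$ blocks does so with probability at most $C\min\{|k|,l\}/P$. Given the position of that block, $\|w_t\|$ has bounded expectation. Hence $\mathrm E\|w_t\|\|w_{t+k}-w_t\|\le C\min\{1,|k|/l\}$. At most $\min\{|k|,P\}$ other dates $t$ contribute, each with $\mathrm E\|w_t\|^2\le C$. ∎

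### Proof of Lemma 2

Drop the index $j$. All bounds below are uniform in $j$.

**Step 1: a maximal inequality.** Write $\mathbb G\psi=P^{-1/2}\sum_tn_t(\psi_t-\mathrm E\psi_t)$ and $\bar X=(X',\|X\|)'$. For $\theta\in\mathbb R^{d+1}$, put
$$\nu(\theta)=\mathbb G\big[\bar X(1\{\varepsilon\le W'\theta\}-1\{\varepsilon\le0\})\big],\qquad e_{\theta,\eta}=\|\bar X\|\,1\{|\varepsilon-W'\theta|\le\eta\|W\|\}.$$
By A4, $\mathrm Ee_{\theta,\eta}\le C\eta$. If $\|\tilde\theta-\theta\|\le\eta$, the difference of the corresponding summands is dominated by $e_{\theta,\eta}$. Hence
$$\|\nu(\tilde\theta)-\nu(\theta)\|\le|\mathbb Ge_{\theta,\eta}|+C\sqrt P\,\eta .\tag{9}$$

Let $|\psi|\le e_{\theta,\eta}$ with $\eta\le C$. Hölder's inequality gives $\|\psi\|_{\bar p}\le C\eta^{c_0}$, where $c_0=1/\bar p-1/q$. By (1),
$$\|\mathbb G\psi\|_p\le C\eta^{c_0}.\tag{10}$$

Under A8, $\mathrm E|\psi|^u\le C\eta$ for $1\le u\le2p$. For $k\ge1$, the conditional density bound gives
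$$\mathrm E|\psi_0\psi_k|\le C\eta\,\mathrm E[|\psi_0|\|W_k\|^2]\le C\eta^{3/2},$$
so $|\mathrm{Cov}(\psi_0,\psi_k)|\le C\eta^{3/2}$. By T1, this covariance is also at most $Ck^{-a/2}\eta^{1/2}$. The geometric mean of the two bounds is $C\eta k^{-a/4}$, whence $\sigma(\psi)^2\le C\eta$. Since $p>5$, (1) now yields
$$\|\mathbb G\psi\|_p\le C\sqrt\eta+CP^{1/p-1/2}\eta^{1/(2p)}\log P\le C\sqrt\eta\qquad\text{for }P^{-3/4}\le\eta\le C.\tag{11}$$

Let $M(\varrho)=\sup_{\|\theta\|\le\varrho}\|\nu(\theta)\|$ for $P^{-1/2}\le\varrho\le C$. For $\epsilon\in(0,1)$, take an $\epsilon\varrho$-net of the ball with at most $(3/\epsilon)^{d+1}$ points. By (9) and (10),
$$M(\varrho)\le C\epsilon\sqrt P\varrho+M_\epsilon(\varrho)\quad\text{for some } M_\epsilon(\varrho)\text{ with }\|M_\epsilon(\varrho)\|_p\le C_\epsilon\varrho^{c_0}.$$

Under A8, chain through nets of mesh $2^{-i}\varrho$, starting from $\{0\}$ and stopping at a mesh in $[P^{-3/4},2P^{-3/4})$. Apply (11) to the links, and (9) with (11) at the last level. Because $(d+1)/p<1/2$,
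$$\|M(\varrho)\|_p\le C\sum_{i\ge0}2^{i(d+1)/p}(2^{-i}\varrho)^{1/2}+CP^{-1/4}\le C\sqrt\varrho .$$

Now use the radii $\varrho_k=2^k/\sqrt P$, $k\ge0$, up to a large constant. Set $M_\epsilon=\sum_kM_\epsilon(\varrho_k)$ and $V=2\max_k2^{-k}M(\varrho_k)$. For $\|\theta\|\le C$,
$$\|\nu(\theta)\|\le C\epsilon(1+\sqrt P\|\theta\|)+M_\epsilon,\qquad\|\nu(\theta)\|\le V(1+\sqrt P\|\theta\|).\tag{12}$$
Summing geometric series gives $\|M_\epsilon\|_p\le C_\epsilon$ and $\|V\|_p\le C\epsilon+C_\epsilon P^{-c_0/2}$. Thus $\|V\|_p\to0$. Under A8, $\|V\|_p\le CP^{-1/4}$.

**Step 2: the first-order condition.** Put $v=\widehat\beta(n)-\beta^\dagger$ and $u=\sqrt Pv$. Define
$$\Delta=D\Big(\sum_tA_t^2\Big)^{1/2}\ge\sqrt PD,\qquad S=\frac1{\sqrt P}\sum_tn_tX_t(\tau-1\{\varepsilon_t\le0\}),$$
$$\Psi(v)=\mathrm E\big[X(1\{\varepsilon\le X'v\}-1\{\varepsilon\le0\})\big].$$

By A4, $\|\Psi(v)-Jv\|\le\|v\|\omega(\|v\|)$. For each unit vector $e$, the map $z\mapsto e'\Psi(ze)$ is nondecreasing. With A5 and the boundedness of $\mathcal B$, this gives $v'\Psi(v)\ge c\|v\|^2$ on $\mathcal B-\beta^\dagger$.

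By convexity, there are numbers $\iota_t$ between $1\{y_t<\widehat X_t'\widehat\beta(n)\}$ and $1\{y_t\le\widehat X_t'\widehat\beta(n)\}$ for which
$$\widehat S=P^{-1/2}\sum_tn_t\widehat X_t(\tau-\iota_t)$$
satisfies $\widehat S'v\ge0$. If $\widehat\beta(n)$ is interior, then $\widehat S=0$.

Replacing $\widehat X_t$ by $X_t$ in this sum, with $\iota_t$ fixed, changes it by at most $C\Delta$, by the Cauchy-Schwarz inequality. With $\sigma=D\sup_{\mathcal B}\|\beta\|+1/P$,
$$|\iota_t-1\{\varepsilon_t\le X_t'v\}|\le1\{\varepsilon_t\le X_t'v+\sigma A_t\}-1\{\varepsilon_t\le X_t'v-\sigma A_t\}.$$
Multiply by $n_t\|X_t\|$, sum over $t$, and use the last coordinate of $\nu$ together with A4. This gives
$$\|\widehat S-S+\sqrt P\Psi(v)\|\le3\max_{z\in\{0,\pm\sigma\}}\|\nu(v,z)\|+C(\Delta+P^{-1/2}).\tag{13}$$

**Step 3: the remainder.** Suppose $D\le1$, so that $\sigma\le C$. Combine $\widehat S'v\ge0$, (13) and the first bound in (12) to get
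$$c\|u\|\le\|S\|+C\epsilon\|u\|+3M_\epsilon+C(1+\Delta).$$
Fix a small $\epsilon$ and put $Y=1+\|S\|+M_\epsilon$. By (1), $\|Y\|_p\le C$, and we obtain
$$\|u\|+\|J^{-1}S\|\le C(Y+\Delta).\tag{14}$$
If $D>1$, then (14) holds because $\|u\|\le C\sqrt P\le C\Delta$. The fourth moment claim follows from (14).

If $\Delta\le Y\le c\sqrt P$ with $c$ small, then $D\le1$ and, by (14), the minimiser is interior. In that case, use $\widehat S=0$ in (13), together with the second bound in (12). In all other cases, use (14). Either way,
$$\|u-J^{-1}S\|\le C\Delta+CY\min\big\{1,\ V+\omega(CY/\sqrt P)+Y/\sqrt P\big\}.$$

Since $p>2$, the last term tends to zero in $L^2$. Under A8, it is at most $C(YV+Y^{3/2}P^{-1/4})$, which has $L^2$ norm $O(P^{-1/4})$. Square and average over $j$. By A6, $N^{-1}\sum_j\Delta_j^2=O_{\Pr}(P/R)$, and the lemma follows. ∎

### Proof of Lemma 3

Let $F(x)=\phi\big(((\|x_b\|^2-g_{bb}\mu)/\delta)_b\big)$. This function vanishes outside a ball of radius $C$. Let $G=(g^{1/2}\otimes I)G^\circ$, where $G^\circ$ stacks three independent $N(0,\Omega)$ vectors. Then $G$ has covariance $g\otimes\Omega$.

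Each variable $G_b^{\circ\prime}G_{b'}^\circ-\mu1\{b=b'\}$ is $O_{\Pr}(\delta)$, and $g\to I_3$. Hence $\|G_b\|^2-g_{bb}\mu=\|G_b^\circ\|^2-\mu+o_{\Pr}(\delta)$. It remains to prove that $\mathrm EF(L)-\mathrm EF(G)\to0$.

We use the following sequences, rounded up.

| Admissibility case | $N'$ | $m$ | $m'$ |
|---|---|---|---|
| (i) | $P^{1/8}$ | $P^{3/4}$ | $P^{1/2}$ |
| (ii) | $P$ | $P^{3/8}$ | $P^{1/9}$ |

In case (ii), $\delta\ge P^{-1/4}$ for large $P$.

**Step 1: reducing the number of regressions.** Each of $\|L_b\|^2$ and $\|G_b\|^2$ is an average over $j$ of variables that are bounded in $L^{p/2}$, by (1) and normality. Draw $N'$ indices uniformly with replacement, independently of everything else.

Apply T5 conditionally on the data, with exponent $\min\{p/2,2\}$. Averaging over the drawn indices changes these six quantities in $L^1$ by $o(1)$ in case (i), and by $O(P^{-1/2})$ in case (ii). Both are $o(\delta)$. The matrix $\widetilde\Omega$ of the drawn system satisfies $\mathrm E\|\widetilde\Omega\|_F^2\le\|\Omega\|_F^2+C/N'\le C\delta^2$.

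By Markov's inequality, some fixed choice of indices has both properties. Replace the system by that choice, leaving $\mu$ and $\delta$ unchanged in $F$. We may thus assume that $N=N'$, that $\|\Omega\|_F\le C\delta$, and that the whole system has mixing coefficients at most $CN'k^{-a}$.

**Step 2: covariances.** For a matrix $E$, write $|E|=N\max_{i,i'}|E_{ii'}|$. The Frobenius norm of $E$ and the traces of its blocks are at most $C|E|$ in absolute value. Since $|\Gamma_k|\le C\gamma_k$ and
$$\mathrm{Cov}\,L=P^{-1}\sum_k\sum_tw_tw_{t+k}'\otimes\Gamma_k,$$
we have $|\mathrm{Cov}\,L-g\otimes\Omega|\le C\Lambda=o(\delta)$. This also holds before the reduction, which proves the first claim of the lemma.

Split the dates into alternating long and short blocks of lengths $m$ and $m'$, the last possibly incomplete. Write $L=\sum_{i\le n}H_i+L^s$, where $H_i$ is the sum over the $i$th long block and $n\asymp P/m$. Put $V=\sum_i\mathrm{Cov}\,H_i$.

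For at most $Cn(m'+|k|)$ dates $t\le P$, the dates $t$ and $t+k$ do not share a long block. Hence
$$|\mathrm{Cov}\,L-V|+|\mathrm{Cov}(L,L^s)|+|\mathrm{Cov}\,L^s|\le C\log^2P\sum_k\gamma_k\min\Big\{1,\frac{m'+|k|}m\Big\}.$$
The right side is $O(P^{-c})$ in case (i) and $O(P^{-19/72}\log^2P)$ in case (ii). In both cases it is $o(\delta)$. In particular, $|V-g\otimes\Omega|=o(\delta)$ and $\|V\|_F\le C\delta$.

**Step 3: removing the short blocks.** We have $\mathrm E\|L^s\|^2=o(\delta)$. Also $L_b'L_b^s=o_{\Pr}(\delta)$. In case (i), this follows from the Cauchy-Schwarz inequality. In case (ii), the mean is $o(\delta)$ and, by (2), the variance is $o(\delta^2)$. Thus $F(L)-F(\sum_iH_i)\to0$ in probability.

By T3, making the $H_i$ independent changes the expectation by at most $CnN'(m')^{-a}$. This is $O(P^{3/8-1/2})$ in case (i) and $O(P^{13/8-16/9})$ in case (ii), and so tends to zero.

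**Step 4: Lindeberg replacement.** Replace the $H_i$ one at a time by independent centred Gaussian vectors with the same covariances. Let $H$ denote either version of the $i$th vector, and let $x$ be the sum of the others. By (1) and Minkowski's inequality, the $L^p$ norm of $\|H\|$ is at most $h=Cn^{-1/2}\log P$.

In the Taylor expansion of $F(x+H)$, the expected terms up to order two agree for the two versions. It remains to sum the expected remainders.

In case (i), the derivatives of $F$ are bounded and we may take $p\le3$. Each remainder is at most $C\min\{\|H\|^2,\|H\|^3\}\le C\|H\|^p$, so the total is at most $Cnh^p\to0$.

In case (ii), put $\ell=\sum_b|x_b'H_b|$. Let $0\le z\le1$. The third derivative of $z\mapsto F(x+zH)$ is at most $C(\ell_z^3/\delta^3+\ell_z\|H\|^2/\delta^2)$, where $\ell_z=\sum_b|(x_b+zH_b)'H_b|$. On the support of $F$, we have $\ell_z\le\min\{C\|H\|,\ \ell+\|H\|^2\}$. The remainder is therefore at most
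$$C\Big(\frac{\ell^2\|H\|}{\delta^3}+\frac{\ell\|H\|^2}{\delta^2}+\frac{\|H\|^4}{\delta^2}+\frac{\|H\|^6}{\delta^3}\Big).\tag{15}$$

The vector $x$ is centred, is independent of $H$, and has covariance at most $V$. Hence
$$\mathrm E[\ell^2\mid H]\le3\sum_bH_b'V_{bb}H_b\le C\delta\|H\|^2,\qquad\sum_i\mathrm E\ell^2\le3\sum_b\|V_{bb}\|_F^2\le C\delta^2 .$$
Fix $\eta>0$ and split the first term of (15) according to whether $\|H\|\le\eta\delta$. Its total expectation is at most
$$C\eta+C\eta^{-5}nh^8\delta^{-7}\le C\eta+C\eta^{-5}P^{-1/8}\log^8P .$$
By the Cauchy-Schwarz inequality, the second term totals at most $C\sqrt n\,h^2/\delta=O(P^{-1/16}\log^2P)$. The last two terms total at most $C(nh^4/\delta^2+nh^6/\delta^3)\to0$. Letting $P\to\infty$ and then $\eta\downarrow0$ completes the replacement.

**Step 5: changing the covariance.** We must still compare $N(0,V)$ with $N(0,g\otimes\Omega)$. Let $E=V-g\otimes\Omega$ and $x^z\sim N(0,g\otimes\Omega+zE)$. By Gaussian interpolation, the difference of the expectations of $F$ is
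$$\tfrac12\int_0^1\mathrm E\operatorname{tr}\big(E\,\nabla^2F(x^z)\big)\,dz .$$
Direct differentiation gives
$$|\operatorname{tr}(E\,\nabla^2F(x))|\le C|E|/\delta+C\delta^{-2}\sum_{b,b'}|x_b'E_{bb'}x_{b'}| .$$
A centred Gaussian vector $x$ satisfies $\mathrm E|x'Mx|\le\sqrt3\,\|M\|_F\|\mathrm{Cov}\,x\|_F$ for every matrix $M$. Here $\|\mathrm{Cov}\,x^z\|_F\le C\delta$. The difference is therefore $O(|E|/\delta)=o(1)$. ∎

### Proof of Lemma 4

For $v>0$, let $f_v$ be the density of $Y+\sqrt vZ$. It is smooth and positive with bounded derivatives, and it is unimodal by T6.

Let $\chi^2_2$ be an independent chi-square variable with two degrees of freedom. Apply the identities $\mathrm E[Z\psi(Z)]=\mathrm E\psi'(Z)$ and $\mathrm E[Z^2\psi(Z^2)]=\mathrm E\psi(Z^2+\chi_2^2)$ to each summand of $Y+\sqrt vZ$. This gives
$$zf_v(z)=-(\sigma^2+v)f_v'(z)+\sum_i\lambda_i\,\mathrm E\big[f_v(z-\lambda_i\chi_2^2)-f_v(z)\big].$$
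The series converges because its terms are $O(\lambda_i^2)$. At a mode, the right side is nonpositive. Every mode is therefore nonpositive, and $f_v$ is nonincreasing on $(0,\infty)$.

Next, let $X$ be $Y+sZ$ scaled to unit variance. With the correspondingly scaled parameters, its characteristic function $\Phi$ satisfies
$$|\Phi(t)|^{-4}=e^{2(\sigma^2+s^2)t^2}\prod_i(1+4\lambda_i^2t^2)\ge1+2t^2 .$$
It follows that
$$\mathrm E|X|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\Phi(t)}{t^2}\,dt\ge\frac2\pi\int_0^\infty\frac{1-(1+2t^2)^{-1/4}}{t^2}\,dt=\frac{\Gamma(3/4)}{\sqrt{2\pi}\,\Gamma(5/4)}>0.538 .$$
Hence $e:=\mathrm EX_+=\mathrm EX_->0.269$.

Given $X>0$, the variable $X$ has a nonincreasing density, so it is a scale mixture of uniform variables on $(0,1)$. This gives $\mathrm EX_+^2\ge4e^2/(3\Pr(X>0))$. Since also $\mathrm EX_-^2\ge e^2$,
$$\Pr(X>0)\ge\frac{4e^2}{3(1-e^2)}>0.103 .$$
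Thus $x>0$ whenever $\alpha\le0.1$.

Finally, let $T(v)=\Pr(Y+\sqrt vZ>x)$. The heat equation gives $T'(v)=-f_v'(x)/2\ge0$. The function $T$ is real analytic on $(0,\infty)$, equals $\alpha$ at $s^2$, and tends to $1/2$ as $v\to\infty$. It is therefore strictly increasing. By Fatou's lemma, $\Pr(Y>x)\le T(0+)<T(s^2)=\alpha$. ∎
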